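# Portfolio Choice with Small Concave Price Impact and Power-Law Decay

Claude

*Autonomous unpublished manuscript*

We study mean–variance portfolio choice when prices are displaced by a concave power of past order flow, weighted with the kernel $t^{-\beta}$, $0<\beta<1$. For Itô target portfolios satisfying boundedness, regularity and nondegeneracy conditions, we determine the exact leading-order loss caused by small impact. There is a phase transition at $\beta=1/2$. For $\beta\ge 1/2$, the target enters the loss only through its quadratic variation, as for temporary costs and exponential decay. For $\beta<1/2$ this principle fails, and the loss depends on the history of the target. For $\beta\le1/2$ we identify the asymptotically optimal portfolios, and we obtain the loss in closed form if there is one risky asset or no additional temporary cost. For $\beta>1/2$ the loss is given by a long-run control problem whose value is not explicit.

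## 1. Introduction

Two empirical findings shape the cost of trading large portfolios. Price impact is concave in the traded quantity and close to a square root (Tóth et al., 2011). It also decays slowly, like a power of time (Bouchaud et al., 2004).

Each feature on its own leads to tractable problems. Concave impact with exponential decay is treated by Alfonsi et al. (2010) and Hey et al. (2025). Linear impact with general decay is treated by Gatheral et al. (2012), Abi Jaber et al. (2024) and Smerlak (2026).

The nonlinear propagator model combines the two. Trading at rate $v$ displaces prices by

$$D_t=\kappa\,\mathrm{sgn}(J_t)|J_t|^\delta,\qquad J_t=\int_0^t\frac{(t-s)^{-\beta}}{\Gamma(1-\beta)}\,v_s\,ds,\qquad \beta,\delta\in(0,1).$$

This model admits no price manipulation (Lee, 2026), but much less is known about optimal trading in it. Abi Jaber et al. (2025) consider Lipschitz impact functions, square-integrable kernels and a positive temporary cost. They derive a nonlinear stochastic Fredholm equation and a numerical scheme, and prove existence under a monotonicity condition or on countable probability spaces. To our knowledge, neither the size of the welfare loss nor the form of the optimal portfolio has been determined.

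For other frictions, such questions have been answered by small-cost asymptotics, and the answers share one principle: *the leading-order loss depends on the frictionless target only through its quadratic variation.* This holds for proportional costs (Soner and Touzi, 2013), fixed costs (Altarovici et al., 2015), and linear or nonlinear temporary impact (Moreau et al., 2017; Cayé et al., 2020; Bayraktar et al., 2021). Related tracking problems are studied by Cai et al. (2017) and Nutz and Voß (2026). Ekren and Muhle-Karbe (2019) showed that the principle extends to a friction with memory, the linear, exponentially decaying impact of Gârleanu and Pedersen (2016). They also identified how the price distortion enters the optimal policy.

We ask whether their conclusions survive concavity and power-law decay. Under Assumption 2.1, we find the exact first-order asymptotics for all $\beta,\delta\in(0,1)$ and any number of assets. Without temporary costs, the results for $\kappa\to0$ are as follows.

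| Decay | Order of the loss | The target enters through |
|---|---|---|
| $\beta<1/2$ | $\kappa^{1/(1+\beta)}$ | its quadratic variation and its past increments |
| $\beta=1/2$ | $\kappa^{2/3}(\log\frac1\kappa)^{-(1-\delta)/3}$ | its quadratic variation |
| $\beta>1/2$ | $\kappa^{2/(3+\delta(2\beta-1))}$ | its quadratic variation |

Thus the quadratic-variation principle holds if and only if $\beta\ge1/2$. The estimate $\beta\approx0.4$, obtained by Bouchaud et al. (2004) for a linear propagator, lies on the side where it fails.

The transition comes from the local square integrability of the kernel. If $\beta<1/2$, then $J$ is determined by trades made long before the current order. That order faces a linear impact with slope $\kappa\delta|J_t|^{\delta-1}$, so the investor's own history sets her marginal liquidity. With one asset and no temporary cost, she trades faster when the price distortion is large, whatever its sign. If $\beta>1/2$, then $J$ is dominated by recent trades, and the limiting problem is local but nonlinear. At $\beta=1/2$ all intermediate time scales contribute, and the slope is averaged over a Gaussian law.

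Muhle-Karbe et al. (2024) also linearize concave impact, but there the linearization is caused by the order flow of other traders. Here it is caused by the control, and we must show that no strategy gains by escaping from it.

Two known tools enter the proofs. The first is the convexity identity for fractional derivatives (Zacher, 2008), which Lee (2026) uses to exclude manipulation. The second is Wiener–Hopf factorization, applied to linear trading problems by Smerlak (2026). We combine them with a duality bound for the nonlinear cost and with a smoothing lemma that is uniform over all strategies. Convexity of the cost in the strategy is never used.

Section 2 introduces the model and Section 3 states the results. Section 4 contains the estimates common to all regimes. Sections 5 and 6 treat $\beta\le1/2$ and $\beta>1/2$, respectively. Three auxiliary lemmas are proved in Appendix A.

**Notation.** For vectors and matrices, $|z|_Q^2=\mathrm{Tr}(z^\top Qz)$. Functions and processes vanish at negative times. We write $*$ for convolution in time and $\nabla_uZ=Z-Z_{\cdot-u}$. We set $\alpha=1-\beta$ and $p=1+\delta$. Constants $C$ may change from line to line but do not depend on the small parameter $\epsilon$, and $f\asymp g$ means $f/C\le g\le Cf$.

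## 2. Model

### 2.1. Financial Market and Frictionless Optimization

Let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. There is a safe asset with price one, and there are $n$ risky assets with drift $\mu_t$ and covariance matrix $\Sigma_t$. An investor with risk aversion $\gamma>0$ and discount rate $\rho>0$ chooses positions $H$ to maximize

$$\mathbb E\int_0^\infty e^{-\rho t}\big(H_t^\top\mu_t-\tfrac12|H_t|^2_{Q_t}\big)dt,\qquad Q_t:=\gamma\Sigma_t.$$

The optimizer is the Merton portfolio $M=Q^{-1}\mu$. Its value is denoted by $V^0$.

**Assumption 2.1.**

(i) $Q$ is continuous and adapted, and $\underline qI\le Q\le\overline qI$ for positive constants $\underline q,\overline q$.

(ii) $dM_t=b_tdt+\sigma_tdW_t$, where $\sigma$ is bounded and continuous. There is $\iota>0$ such that, for every $q\ge2$,
$$\sup_t\mathbb E|b_t|^q<\infty,\qquad \mathbb E|\sigma_t-\sigma_s|^q\le C_q|t-s|^{q\iota}.$$

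(iii) If $\beta\le1/2$, the diagonal entries of $c:=\sigma\sigma^\top$ are bounded away from zero.

No Markov property is required.

**Example 2.2.** Let $n=1$, let $\Sigma$ be constant, and let $\mu$ be an Ornstein–Uhlenbeck process started at its mean zero. Then $dM=-kM\,dt+\sigma\,dW$ with constants $k,\sigma>0$, and Assumption 2.1 holds.

### 2.2. Optimization with Frictions

The investor starts at $H_0=M_0$ in an undistorted market and trades at rate $v=\dot H$. A rate is *admissible* if it is progressively measurable and $\mathbb E\int_0^\infty e^{-\rho t}|v_t|^2dt<\infty$. Fix $\beta,\delta\in(0,1)$ and set

$$G(t)=\frac{t^{-\beta}}{\Gamma(1-\beta)},\qquad h(x)=\big(\mathrm{sgn}(x_i)|x_i|^\delta\big)_{i\le n},\qquad h'(x)=\mathrm{diag}\big(\delta|x_i|^{\delta-1}\big).$$

The *impact state* is $J=G*v$ and the price distortion is $D=\kappa h(J)$. We also allow a temporary cost $\frac12|v|^2_\Lambda$, where $\Lambda$ is symmetric, positive semidefinite and possibly zero. The goal functional is

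$$\mathcal J(v)=\mathbb E\int_0^\infty e^{-\rho t}\big(H_t^\top\mu_t-\tfrac12|H_t|_{Q_t}^2-\tfrac12|v_t|_\Lambda^2-v_t^\top D_t\big)dt.$$

In terms of the deviation $X=M-H$,

$$V^0-\mathcal J(v)=\mathbb E\int_0^\infty e^{-\rho t}\big(\tfrac12|X_t|_{Q_t}^2+\tfrac12|v_t|_\Lambda^2+\kappa\,v_t^\top h(J_t)\big)dt.\tag{2.1}$$

Cross-impact of the form $D=\kappa N^\top h(NJ)$, with an invertible matrix $N$, reduces to this model by passing to the positions $NH$. Marking positions to the distorted price, as Ekren and Muhle-Karbe (2019) do, does not change the results (Remark 4.5).

## 3. Main Results

### 3.1. The Large-Liquidity Regime

We index the frictions by the time $\epsilon$ needed to execute a typical order. Replace $\Lambda$ by $\epsilon^2\Lambda$ and set

$$\kappa=\epsilon^{1+\beta}m_\epsilon^{1-\delta},\qquad m_\epsilon=\begin{cases}1,&\beta<1/2,\\ \big(\tfrac1\pi\log\tfrac1\epsilon\big)^{1/2},&\beta=1/2,\\ \epsilon^{1/2-\beta},&\beta>1/2.\end{cases}\tag{3.1}$$

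Here $m_\epsilon$ is the typical size of the impact state. For $\Lambda=0$, (3.1) only reparametrizes the limit $\kappa\to0$. For $\Lambda\ne0$, it is the regime in which both frictions remain visible. We write $\mathcal J^\epsilon$ for the goal functional and $V^\epsilon$ for its supremum.

### 3.2. Ingredients of the Expansion

For $\beta\le1/2$, the expansion involves a deterministic liquidation problem with linear impact. Let $\mathcal P$ be the set of pairs $\vartheta=(Q,\lambda)$, where $\underline qI\le Q\le\overline qI$ and $\lambda$ is a positive diagonal matrix. A *schedule* is a compactly supported Lipschitz function $e:[0,\infty)\to\mathbb R^n$. It describes the part of an order that remains to be executed, and its cost is

$$F_\vartheta(e)=\int_0^\infty\big(|e|_Q^2+|\dot e|_\Lambda^2\big)dt+\int_0^\infty\!\!\int_0^\infty G(|t-s|)\,\dot e(t)^\top\lambda\,\dot e(s)\,ds\,dt.$$

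For matrix-valued schedules, we sum over the columns.

**Lemma 3.1.** *There are a positive definite matrix $A(\vartheta)$ and a function $e^*_\vartheta\in L^2(\mathbb R_+;\mathbb R^{n\times n})$, both continuous in $\vartheta$, such that*
$$\inf\{F_\vartheta(e):e(0)=x\}=x^\top A(\vartheta)x$$
*and every minimizing sequence converges in $L^2$ to $e^*_\vartheta x$. Moreover, $|A(\vartheta)|\le C(1+|\lambda|)$. If $n=1$, then*

$$A=\frac Q\pi\int_0^\infty\log\Big(1+\frac{\Lambda\omega^2+2\sin(\pi\beta/2)\lambda\omega^{1+\beta}}Q\Big)\frac{d\omega}{\omega^2}.\tag{3.2}$$

*If $\Lambda=0$ and $n$ is arbitrary, then*

$$A=k_\beta\,Q^{1/2}\big(Q^{-1/2}\lambda Q^{-1/2}\big)^{\frac1{1+\beta}}Q^{1/2},\qquad k_\beta=\frac{(2\sin(\pi\beta/2))^{1/(1+\beta)}}{\sin(\pi/(1+\beta))}.\tag{3.3}$$

*Proof.* See Appendix A.1. ∎

### 3.3. Expansion of the Value

**Theorem 3.2.** *Let $\beta,\delta\in(0,1)$ and $\Lambda\ge0$, and suppose Assumption 2.1 holds. Then, as $\epsilon\to0$,*

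$$V^\epsilon=V^0-\epsilon\mathcal L+o(\epsilon),\qquad \mathcal L=\mathbb E\int_0^\infty e^{-\rho t}a_t\,dt<\infty,$$

*where $a$ is given as follows.*

*(i) If $\beta<1/2$, then*
$$a_t=\tfrac12\mathrm{Tr}\big(c_tA(Q_t,h'(J^M_t))\big),\qquad J^M_t=\int_0^tG(t-s)\,dM_s.$$

*(ii) If $\beta=1/2$, and $\mathcal N_c$ denotes the centered Gaussian law with covariance $c$, then*
$$a_t=\tfrac12\int\mathrm{Tr}\big(c_tA(Q_t,h'(z))\big)\,\mathcal N_{c_t}(dz).$$

*(iii) If $\beta>1/2$, then $a_t=\Psi(c_t,Q_t)$. The deterministic function $\Psi$, defined in (6.1) and (6.3), depends only on $\beta,\delta,\Lambda$ and is strictly positive for $c\ne0$.*

*Proof.* See Section 5 for (i) and (ii), and Section 6 for (iii). ∎

The function $\Psi$ is the minimal long-run cost of tracking a Brownian motion. We do not have a closed formula for it. The theorem gives no rate for the remainder, and it neither uses nor asserts that $V^\epsilon$ is attained.

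**Corollary 3.3.** *For $\beta\ge1/2$, any two markets that satisfy Assumption 2.1 and have the same processes $c$ and $Q$ have the same coefficient $\mathcal L$. For every $\beta<1/2$ this is false. In Example 2.2, $c$ and $Q$ do not depend on $k$, but $\mathcal L\to\infty$ as $k\to\infty$.*

*Proof.* Only the last claim needs an argument. In the example, $J^M=K*\sigma\,dW$, where $K$ has Laplace transform $s^\beta/(s+k)$. By Plancherel's theorem, the Gaussian variable $J_t^M$ has variance at most $ck^{2\beta-1}/(2\cos\pi\beta)$. Since $A$ increases with $\Lambda$, (3.3) shows that $\mathcal L$ is at least a positive multiple of $k^{(1/2-\beta)(1-\delta)/(1+\beta)}$. ∎

### 3.4. Asymptotically Optimal Portfolios

Let $\beta\le1/2$ and define

$$j_t=\frac1{m_\epsilon}\int_0^tG(t-s+\epsilon)\,dM_s,\qquad \vartheta_t=(Q_t,h'(j_t)).$$

By Lemma 5.1 below, the components of $j_t$ are almost surely nonzero for $t>0$. We call a family $(K_\vartheta)_{\vartheta\in\mathcal P}$ *simple* if it is a finite sum $\sum_k\chi_k(\vartheta)K_k$ with bounded continuous scalar functions $\chi_k$.

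**Theorem 3.4.** *Let $\beta\le1/2$ and suppose Assumption 2.1 holds.*

*(i) For every $\nu>0$ there is a simple family of matrix-valued schedules with $e_\vartheta(0)=I$, independent of $\epsilon$, such that the portfolios*

$$H_t=M_t-\int_0^te_{\vartheta_s}\Big(\frac{t-s}\epsilon\Big)dM_s\tag{3.4}$$

*are admissible and satisfy $\mathcal J^\epsilon(\dot H)\ge V^\epsilon-\nu\epsilon$ for all small $\epsilon$.*

*(ii) Every family of admissible strategies with $\mathcal J^\epsilon(\dot H^\epsilon)=V^\epsilon-o(\epsilon)$ satisfies*

$$\mathbb E\int_0^\infty e^{-\rho t}\Big|M_t-H^\epsilon_t-\int_0^te^*_{\vartheta_s}\Big(\frac{t-s}\epsilon\Big)\sigma_s\,dW_s\Big|^2dt=o(\epsilon).$$

*Its impact states satisfy $J^\epsilon/m_\epsilon-j\to0$ in $L^p(e^{-\rho t}dt\otimes\mathbb P)$.*

*Proof.* See Section 5. ∎

Each innovation of the target is therefore executed as a separate order. It follows the optimal schedule of a linear model whose slope is the current marginal impact. Sending $\nu$ to zero slowly in (i) gives an asymptotically optimal family.

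### 3.5. Formulas for a Single Risky Asset

Let $n=1$ and $\Lambda=0$, and express the loss in terms of $\kappa$. For $\beta<1/2$, it is asymptotic to

$$\frac{k_\beta}2\,(\delta\kappa)^{\frac1{1+\beta}}\;\mathbb E\int_0^\infty e^{-\rho t}\,c_t\,Q_t^{\frac\beta{1+\beta}}\,|J^M_t|^{-\frac{1-\delta}{1+\beta}}\,dt.$$

For $\beta=1/2$, with a standard normal variable $Z$, it is asymptotic to

$$\frac{k_{1/2}}2\,(\delta\kappa)^{\frac23}\Big(\frac2{3\pi}\log\frac1\kappa\Big)^{-\frac{1-\delta}3}\,\mathbb E\big[|Z|^{-\frac{2(1-\delta)}3}\big]\;\mathbb E\int_0^\infty e^{-\rho t}c_t^{\frac{2+\delta}3}Q_t^{\frac13}\,dt.$$

In both cases the optimal schedule has a fixed shape, stretched over a horizon proportional to $(\kappa|J_t|^{\delta-1}/Q_t)^{1/(1+\beta)}$. In the one-asset model of Ekren and Muhle-Karbe (2019), the distortion shifts the trading rate but leaves the tracking speed unchanged. Here it determines that speed.

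For $\beta>1/2$, set $r=2/(3+\delta(2\beta-1))$, so that $\epsilon=\kappa^r$. The loss is

$$\Psi(1,1)\,\kappa^r\;\mathbb E\int_0^\infty e^{-\rho t}c_t^{1-r(1-\delta)/2}Q_t^{1-r}\,dt+o(\kappa^r).$$

Indeed, for a Brownian target with constant $c$ and $Q$, dividing positions by $\sqrt c$ turns (2.1) into $cQ$ times the problem with $c=Q=1$ and impact parameter $\kappa c^{(\delta-1)/2}/Q$.

## 4. Outline of the Proof and Basic Estimates

### 4.1. Outline

We first write the transient cost as a nonnegative nonlocal energy of the impact state. For $\beta\le1/2$, a bound on this energy forces $J/m_\epsilon$ to stay close to $j$, whatever the strategy. The energy is then approximately quadratic, and we derive matching primal and dual bounds.

For $\beta>1/2$, we cut time into long blocks and show that they decouple when $\Lambda$ is positive definite. The smoothing lemma below then removes this restriction on $\Lambda$.

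### 4.2. The Rescaled Problem

The loss (2.1) only involves increments of $M$, so we take $M_0=0$. We measure time in units of $\epsilon$, the processes $W,M,H,X$ in units of $\epsilon^{1/2}$, and $J$ in units of $\epsilon^{1/2-\beta}$. The processes $b,\sigma,Q,j$ are only time-changed. Keeping the same letters, we have $dM=\sqrt\epsilon\,b\,dt+\sigma\,dW$, $v=\dot H$ and $J=G*v$. Put

$$\varrho=\rho\epsilon,\qquad \eta=\frac{\epsilon^{1/2-\beta}}{m_\epsilon},\qquad \langle Z\rangle=\epsilon\,\mathbb E\int_0^\infty e^{-\varrho t}Z_t\,dt,\qquad \|Z\|_q=\langle|Z|^q\rangle^{1/q}.$$

Then $\eta\to0$ if $\beta\le1/2$, and $\eta=1$ if $\beta>1/2$. The bracket is integration against a measure of mass $1/\rho$. Convergence in measure and tightness refer to these measures as $\epsilon\to0$. The normalized loss is

$$L(v):=\frac{V^0-\mathcal J^\epsilon}\epsilon=\big\langle\tfrac12|X|_Q^2+\tfrac12|v|_\Lambda^2+\eta^{\delta-1}v^\top h(J)\big\rangle.$$

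A delay by $u$ multiplies the bracket by $e^{-\varrho u}$. Hence Minkowski's inequality and the Burkholder–Davis–Gundy inequality give, for $q\ge2$,

$$\|K*Z\|_q\le\|Ke^{-\varrho\,\cdot/q}\|_{L^1}\|Z\|_q,\qquad \|K*Z\,dW\|_q\le C\|Ke^{-\varrho\,\cdot/q}\|_{L^2}\|Z\|_q.\tag{4.1}$$

Let $G_1(t)=G(1+t)$ for $t\ge0$ and $\bar J=G_1*dM$. Then $j=\eta\bar J$, and we use this as the definition of $j$ for $\beta>1/2$ as well.

**Lemma 4.1.** *For $q\ge2$ and $u>0$,*
$$\|j\|_q\le C,\qquad \|J-\bar J\|_q\le C(\|v\|_q+\|X\|_q),\qquad \|\nabla_uJ\|_q\le Cu^\alpha\|v\|_q.$$
*If $\beta\le1/2$, then also $\|\nabla_u\bar J\|_q\le C(1+u)^\varsigma$, where $2\varsigma:=1-3\beta/2<\alpha$.*

*Proof.* By (4.1), the martingale part of $\bar J$ has norm at most $C/\eta$, and its drift part has norm at most $C\epsilon^{\beta-1/2}\le C/\eta$. The second bound follows from
$$J-\bar J=(G-G_1)*v-G_1(0)X-G_1'*X,$$
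because $G-G_1$ and $G_1'$ are integrable on $(0,\infty)$. The third follows from $\|\nabla_uG\|_{L^1}=Cu^\alpha$.

Since $G_1$ is positive and decreasing, $\|\nabla_uG_1\|_{L^2}^2\le2\int_0^uG_1^2\le C(1+u)^{2\varsigma}$ for $\beta\le1/2$. The drift part of $\nabla_u\bar J$ then has norm at most $C\sqrt\epsilon\,(u\wedge\epsilon^{-1})^\alpha\le Cu^{1/2-\beta}$. ∎

### 4.3. The Transient Cost as an Energy

Define
$$\Phi(x)=\frac1p\sum_i|x_i|^p,\qquad B(y,x)=\Phi(y)-\Phi(x)-h(x)^\top(y-x)\ge0.$$
Let $\Pi(du)=\frac\alpha{\Gamma(\beta)}u^{-1-\alpha}du$, so that $\int_0^\infty(1-e^{-su})\Pi(du)=s^\alpha$ for $\mathrm{Re}\,s\ge0$.

**Lemma 4.2.** *For every admissible $v$,*
$$\langle v^\top h(J)\rangle=\varrho^\alpha\langle\Phi(J)\rangle+\mathcal E(J),\qquad \mathcal E(J):=\int_0^\infty\langle B(J_{\cdot-u},J)\rangle\,\Pi(du).$$
*Moreover, $\int_0^Te^{-rt}v^\top h(J)\,dt\ge0$ pathwise for all $r,T\ge0$.*

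*Proof.* By (4.1), $\|J\|_2$ and $\|h(J)\|_2$ are finite. The Laplace transform of $\int_{u>r}\nabla_uJ\,\Pi(du)$ is that of $v$ multiplied by $s^{-\alpha}\int_{u>r}(1-e^{-su})\Pi(du)$. On $\mathrm{Re}\,s=\varrho/2$, this factor is uniformly bounded and tends to one as $r\downarrow0$. By Plancherel's theorem, these integrals converge to $v$ in $\|\cdot\|_2$.

Now take brackets in
$$h(J)^\top\nabla_uJ=\nabla_u\Phi(J)+B(J_{\cdot-u},J),$$
integrate over $u>r$, and use monotone convergence. For the last claim, apply the identity to a single path of $v1_{[0,T]}$. The discount rate is arbitrary and may be sent to zero. ∎

Let $U(x)=\mathrm{sgn}(x)|x|^{p/2}$. The following scalar estimates will be applied componentwise.

**Lemma 4.3.** *For real arguments and $\nu\in(0,1)$,*

$$B(x+z,x)\asymp z^2(|x|+|z|)^{\delta-1}\asymp\big(U(x+z)-U(x)\big)^2,\tag{4.2}$$

$$B(y',x')\le(1+\nu)B(y,x)+C_\nu\big(B(x',x)+B(y',y)\big),\tag{4.3}$$

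$$B(x-z,x)\ge\zeta z-\frac{1+\nu}{2\delta}|x|^{1-\delta}\zeta^2-C_\nu|\zeta|^{p/\delta}.\tag{4.4}$$

*Proof.* The ratios in (4.2) are homogeneous of degree zero. By Taylor's formula at $z=0$, they extend to positive continuous functions on the unit circle. This proves (4.2).

It also shows that $B(y,x)=R(a,b)(a-b)^2$ for $a=U(x)$ and $b=U(y)$, where $R$ is positive, continuous and homogeneous of degree zero away from the origin. Let $a'=U(x')$, $b'=U(y')$ and $\Delta=|a-a'|+|b-b'|$. If $\Delta\le\theta|a-b|$ for a small $\theta=\theta(\nu)$, uniform continuity of $R$ on the circle gives $B(y',x')\le(1+\nu)B(y,x)$. Otherwise $|a'-b'|\le(1+1/\theta)\Delta$. This proves (4.3).

Finally, $B(x-z,x)\ge\frac\delta2z^2(|x|+|z|)^{\delta-1}$. This is at least $\frac\delta{2(1+\nu)}|x|^{\delta-1}z^2$ if $|z|\le\nu|x|$, and at least $|z|^p/C_\nu$ otherwise. Young's inequality gives (4.4). ∎

By (4.2), $B$ is symmetric and satisfies the triangle inequality, both up to constant factors. In addition,

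$$B(x+z-z',x)\le C\big(B(x+z,x)+B(x+z',x)\big).\tag{4.5}$$

### 4.4. A Uniform Smoothing Lemma

Write $Z^r=\frac1r\int_0^rZ_{\cdot-w}\,dw$. The portfolio $H^r$ has rate $v^r=\nabla_rH/r$ and impact state $J^r$. For a convex cost, such averaging could not increase the cost. The next lemma is our substitute for this property.

**Lemma 4.4.** *(i) Every admissible strategy satisfies*
$$\langle B(J^1,J)\rangle+\langle B(J^1_{\cdot-1},J^1)\rangle\le C\mathcal E(J).$$

*(ii) For $\nu\in(0,1)$ there is $r_0>0$, independent of $\epsilon$ and of the strategy, such that $\mathcal E(J^r)\le(1+\nu)\mathcal E(J)$ for some $r\in[r_0,\nu]$.*

*Proof.* Let $\phi(u)=\langle B(J_{\cdot-u},J)\rangle$ and $\bar\phi(r)=\frac1r\int_0^r\phi$. The triangle inequality gives $\phi(u)\le C(\phi(w)+\phi(|u-w|))$. Averaging over $w\in[0,r]$ yields $\phi(u)\le C\bar\phi(r)$ for $u\le r$.

Since $B$ is convex in its first argument, $\langle B(J^r,J)\rangle\le\bar\phi(r)$. Hence (4.3) gives, for all $u$,

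$$\langle B(J^r_{\cdot-u},J^r)\rangle\le(1+\tfrac\nu2)\phi(u)+C_\nu\bar\phi(r).\tag{4.6}$$

As $\bar\phi(1)\le C\mathcal E(J)$, this proves (i).

For $u\le r$ we have $J^r_{t-u}=J^r_t+\frac1r\int_0^u(J_{t-w-r}-J_{t-w})\,dw$. Convexity in the first argument and (4.5) imply
$$B(J^r_{t-u},J^r_t)\le\frac Cr\int_0^u\big(B(J_{t-w-r},J^r_t)+B(J_{t-w},J^r_t)\big)dw.$$
By the triangle inequality and the bounds above, the bracket of the right-hand side is at most $C\frac ur\bar\phi(r)$. Using this for $u\le r$ and (4.6) for $u>r$, we obtain
$$\mathcal E(J^r)\le(1+\tfrac\nu2)\mathcal E(J)+C_\nu r^{-\alpha}\bar\phi(r).$$

Fubini's theorem gives $\int_0^\infty r^{-\alpha}\bar\phi(r)\frac{dr}r=C\mathcal E(J)$. Some $r\in[r_0,\nu]$ therefore satisfies $r^{-\alpha}\bar\phi(r)\le C\mathcal E(J)/\log(\nu/r_0)$. Choosing $r_0$ small proves (ii). ∎

The rate and the deviation of $H^1$ have $\|\cdot\|_2$-norm at most $C(1+\|X\|_2)$. Lemma 4.1 thus gives $\|\eta J^1-j\|_2\le C\eta(1+L(v))^{1/2}$. By Lemmas 4.2 and 4.4(i), $\langle B(\eta J^1,\eta J)\rangle\le C\eta^2L(v)$. Since $U$ is Hölder continuous of order $p/2$, every admissible strategy satisfies

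$$\|U(\eta J)-U(j)\|_2^2\le C\eta^p(1+L(v)).\tag{4.7}$$

**Remark 4.5.** After integration by parts, marking positions to the distorted price adds $\rho\,\mathbb E\int_0^\infty e^{-\rho t}H_t^\top D_t\,dt$ to $\mathcal J^\epsilon$, in the original units. By (4.7) and the Cauchy–Schwarz inequality, its absolute value is at most $C\kappa m_\epsilon^\delta(1+L(v))=o(\epsilon)(1+L(v))$. Theorems 3.2 and 3.4 therefore hold under this convention too.

## 5. Linearization for $\beta\le1/2$

### 5.1. Freezing the Coefficients

The slope $h'$ is singular at zero, so we need to know that $j$ is rarely small.

**Lemma 5.1.** *For $\theta\in(0,1)$ and $i\le n$, the brackets $\langle|j^i|^{-\theta}\rangle$ are bounded uniformly in small $\epsilon$. Moreover, $j^i_t\ne0$ almost surely for every $t>0$.*

*Proof.* See Appendix A.3. ∎

Consequently, $\lambda=h'(j)$ is bounded in $\|\cdot\|_{q_0}$ for some $q_0>1$. By Lemma 4.1, $\lambda^{-1}$ is bounded in every $\|\cdot\|_q$. In particular, $\vartheta$ is tight in $\mathcal P$, and for each $\nu>0$ there is a compact set $\mathcal K\subset\mathcal P$ such that, for all small $\epsilon$,

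$$\big\langle(1+|\lambda|)1_{\{\vartheta\notin\mathcal K\}}\big\rangle\le\nu.\tag{5.1}$$

For a family of kernels $K_\vartheta\in L^2(\mathbb R_+;\mathbb R^{n\times n})$, set
$$I[K]_t=\int_0^tK_{\vartheta_s}(t-s)\,\sigma_s\,dW_s.$$
Itô's isometry gives $\|I[K]\|_2^2\le C\langle\|K_\vartheta\|_{L^2}^2\rangle$. If $K$ is simple, (4.1) gives $\|I[K]\|_q\le C\sum_k\|K_k\|_{L^2}$ for all $q\ge2$.

**Lemma 5.2.** *Let $K$ be simple. Let $w$ be a continuous function from $\mathcal P$ to the positive semidefinite matrices, with $|w|\le C(1+|\lambda|+|\lambda^{-1}|)$. Then*
$$\big\langle|I[K]|^2_{w(\vartheta)}\big\rangle=\Big\langle\int_0^\infty|K_\vartheta(u)\sigma|^2_{w(\vartheta)}\,du\Big\rangle+o(1).$$

*Proof.* By the moment bounds and Hölder's inequality, we may assume that the $K_k$ are supported in some interval $[0,\ell]$. The times $t\le\ell$ have measure $O(\epsilon)$ and can be ignored.

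For fixed $u$, the increments $\nabla_uQ$ and $\nabla_u\sigma$ tend to zero in measure by continuity, and $\nabla_uj$ does so by Lemma 4.1. By tightness, the same holds for increments of continuous functions of $(\vartheta,\sigma)$. The Burkholder–Davis–Gundy inequality and dominated convergence now give

$$I[K]_t-\int_{t-\ell}^tK_{\vartheta_{t-\ell}}(t-s)\,\sigma_{t-\ell}\,dW_s\to0\quad\text{in every }\|\cdot\|_q.\tag{5.2}$$

Likewise, $\nabla_\ell w(\vartheta)\to0$ in $\|\cdot\|_q$ for $q<q_0$. With all coefficients frozen at time $t-\ell$, the claim is the conditional Itô isometry. ∎

For a schedule $e$, let $g=-G*\dot e$. We have $\int|1-e^{-i\omega u}|^2\,\Pi(du)=2\sin(\pi\beta/2)|\omega|^\alpha$, and $G(|\cdot|)$ has Fourier transform $2\sin(\pi\beta/2)|\omega|^{-\alpha}$. Plancherel's theorem therefore gives

$$F_\vartheta(e)=\int_0^\infty\Big(|e|_Q^2+|\dot e|_\Lambda^2+\int_0^\infty|\nabla_ug|_\lambda^2\,\Pi(du)\Big)dt.\tag{5.3}$$

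### 5.2. The Upper Bound

**Proposition 5.3.** *For every simple family of schedules with $e_\vartheta(0)=I$, the portfolio (3.4) is admissible, and its rate satisfies*
$$L(v)=\tfrac12\langle F_\vartheta(e_\vartheta\sigma)\rangle+o(1).$$

*Proof.* The stochastic Fubini theorem and (4.1) give, for fixed $u$,
$$X=I[e]+O(\sqrt\epsilon),\qquad v=I[-\dot e]+O(\sqrt\epsilon),\qquad \nabla_uJ=I[\nabla_ug]+O(\sqrt\epsilon)$$
in every $\|\cdot\|_q$. Thus $X$, $v$ and $\Delta:=J-\bar J$ are bounded in all these norms.

We evaluate the transient cost with Lemma 4.2. The term containing $\Phi$ contributes at most $C\eta^{-2}\epsilon^\alpha=Cm_\epsilon^2\epsilon^\beta\to0$.

For the energy, consider one component and set $x=\eta J=j+\eta\Delta$ and $z=\nabla_uJ$. Since $|j|\le(|x|+\eta|z|)(1+|\Delta|/|z|)$, (4.2) gives
$$\eta^{\delta-1}B(J_{\cdot-u},J)=\eta^{-2}B(x-\eta z,x)\le C|j|^{\delta-1}|z|^p(|z|+|\Delta|)^{1-\delta}.$$
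Fix $q\in(1,q_0)$. By Hölder's inequality and Lemmas 4.1 and 5.1, the right-hand side has $\|\cdot\|_q$-norm at most $Cu^{\alpha p}$ for $u\le1$ and at most $Cu^{2\varsigma}$ for $u\ge1$. This bound is $\Pi$-integrable.

For fixed $u$, the variables $z$, $\Delta$, $j$ and $1/j$ are tight, and $\eta\to0$. Taylor's formula shows that $\eta^{-2}B(x-\eta z,x)-\frac12h'(j)z^2\to0$ in measure. By uniform integrability and Lemma 5.2,
$$\eta^{\delta-1}\langle B(J_{\cdot-u},J)\rangle-\frac12\Big\langle\int_0^\infty|\nabla_ug_\vartheta(s)\,\sigma|_\lambda^2\,ds\Big\rangle\to0.$$
The second term is bounded by $C\sum_k\|\nabla_ug_k\|_{L^2}^2$, which is $\Pi$-integrable as well. We may therefore integrate over $u$. Lemma 5.2 also applies to the two quadratic terms of $L$, and (5.3) completes the proof. ∎

### 5.3. The Lower Bound

Consider the Hilbert space
$$\mathbb H=L^2\big(\mathbb R_+;\mathbb R^n\times\mathbb R^n\times L^2(\Pi;\mathbb R^n)\big)$$
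with inner product $(\cdot,\cdot)$. Set
$$\mathsf Te=(e,-\Lambda^{1/2}\dot e,\nabla g),\qquad \mathsf W_\vartheta=\mathrm{diag}(Q,I,\lambda),\qquad \|\xi\|_\vartheta^2=(\xi,\mathsf W_\vartheta^{-1}\xi).$$
By (5.3), $F_\vartheta(e)=(\mathsf Te,\mathsf W_\vartheta\mathsf Te)$. Let $z^*_\vartheta x$ minimize this quadratic form over the closure of $\{\mathsf Te:e(0)=x\}$, and set $\xi^*_\vartheta=\mathsf W_\vartheta z^*_\vartheta$. The first component of $\xi^*_\vartheta$ is $Qe^*_\vartheta$, and $\|\xi^*_\vartheta x\|_\vartheta^2=x^\top A(\vartheta)x$.

Take $f\in C_c^\infty([0,\infty))$ and $\zeta\in C_c^\infty([0,\infty)\times(0,\infty))$ with values in $\mathbb R^n$, and define
$$P(t)=\Lambda^{1/2}f(t)+\int_0^\infty G(w)\int_0^\infty\big(\zeta(t+w,u)-\zeta(t+w+u,u)\big)\Pi(du)\,dw.$$
This function is smooth and compactly supported in $[0,\infty)$. We call $\xi=(y,f,\zeta)$ with $y=-\dot P$ a *smooth multiplier*. Fubini's theorem gives $(\xi,\mathsf Te)=P(0)^\top e(0)$. Passing to the closure and completing the square, we get

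$$2P(0)^\top x-\|\xi\|_\vartheta^2=x^\top A(\vartheta)x-\|\xi-\xi^*_\vartheta x\|_\vartheta^2.\tag{5.4}$$

**Lemma 5.4.** *Each $\xi^*_\vartheta x$ is a limit in $\mathbb H$ of smooth multipliers.*

*Proof.* See Appendix A.2. ∎

**Proposition 5.5.** *Every family of admissible strategies with $L(v)\le C$ satisfies $\|\eta J-j\|_p\to0$ and*
$$L(v)\ge\tfrac12\big\langle\mathrm{Tr}(cA(\vartheta))\big\rangle+\tfrac{\underline q}4\,\|X-I[e^*]\|_2^2-o(1).$$

*Proof.* The first claim follows from (4.7), Hölder's inequality and the elementary bound
$$|x-y|\le C|U(x)-U(y)|\,(|U(x)|+|U(y)|)^{2/p-1}.$$

*Step 1: Choice of multipliers.* Fix $\nu>0$ and take $\mathcal K$ as in (5.1). By Lemma 5.4, $\mathcal K$ is covered by finitely many open sets on each of which a fixed matrix of smooth multipliers is $\sqrt\nu$-close to $\xi^*_\vartheta$. On the complement of $\mathcal K$, use the zero multiplier. A partition of unity gives a simple family $\xi_\vartheta$ with

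$$\big\langle\|\xi_\vartheta-\xi^*_\vartheta\|_\vartheta^2\big\rangle\le C\nu.\tag{5.5}$$

For each of its kernels $K\in\{y,f,\zeta(\cdot,u),P\}$, write $\hat K=I[e^{\varrho\,\cdot}K]$. The supports are compact, so $\hat K=I[K]+O(\epsilon)$ in every $\|\cdot\|_q$.

*Step 2: An identity valid for all strategies.* If $Z$ is progressively measurable and $\|Z\|_2<\infty$, conditioning at time $t-u$ gives
$$\langle\hat K^\top Z_{\cdot-u}\rangle=\big\langle\widehat{K(\cdot+u)}{}^\top Z\big\rangle.$$
Apply this to $\nabla_uJ$ and then to $J=\int_0^\infty G(w)v_{\cdot-w}\,dw$. By the definition of $P$,
$$\langle\hat f^\top\Lambda^{1/2}v\rangle+\int\langle\hat\zeta(u)^\top\nabla_uJ\rangle\,\Pi(du)=\langle\hat P^\top v\rangle.$$

Next, $d(e^{-\varrho t}\hat P)=e^{-\varrho t}(P_\vartheta(0)\sigma\,dW-\hat y\,dt)$ and $dX=(\sqrt\epsilon\,b-v)dt+\sigma\,dW$. Apply the product rule to $e^{-\varrho t}\hat P^\top X$. The expectation of this process is integrable in time, so it vanishes along a sequence $t\to\infty$. We obtain

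$$\langle\hat y^\top X+\hat P^\top v\rangle=\langle\mathrm{Tr}(P_\vartheta(0)c)\rangle+O(\sqrt\epsilon).\tag{5.6}$$

*Step 3: Duality inequalities.* We have
$$\tfrac12|X|_Q^2=\hat y^\top X-\tfrac12|\hat y|^2_{Q^{-1}}+\tfrac12|X-Q^{-1}\hat y|_Q^2,\qquad \tfrac12|v|^2_\Lambda\ge\hat f^\top\Lambda^{1/2}v-\tfrac12|\hat f|^2.$$
For any $\nu'\in(0,1)$, (4.4) gives, componentwise,
$$\eta^{\delta-1}B(J_{\cdot-u},J)\ge\hat\zeta(u)\nabla_uJ-\frac{1+\nu'}{2\delta}|\eta J|^{1-\delta}\hat\zeta(u)^2-C_{\nu'}\,\eta^{p/\delta-2}|\hat\zeta(u)|^{p/\delta}.$$
The processes $\hat\zeta(u)$ have uniformly bounded moments and vanish for $u$ outside a compact subset of $(0,\infty)$. Since $p/\delta>2$, the last term is negligible. By the first claim, $|\eta J|^{1-\delta}/\delta$ may be replaced by $|j|^{1-\delta}/\delta=\lambda^{-1}$.

Add these inequalities and use Lemma 4.2, Step 2 and Lemma 5.2. As $\nu'$ is arbitrary,
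$$L(v)\ge\big\langle\mathrm{Tr}(P_\vartheta(0)c)-\tfrac12\|\xi_\vartheta\sigma\|_\vartheta^2\big\rangle+\tfrac{\underline q}2\|X-Q^{-1}\hat y\|_2^2-o(1).$$
By (5.4), applied to the columns of $\sigma$, and by (5.5), the first term is at least $\frac12\langle\mathrm{Tr}(cA(\vartheta))\rangle-C\nu$.

Finally, (5.2) gives $\|Q^{-1}\hat y-I[Q^{-1}y]\|_2\to0$, while Itô's isometry and (5.5) give $\|I[Q^{-1}y-e^*]\|_2^2\le C\nu$. Since $\nu$ is arbitrary, the claim follows. ∎

### 5.4. Proof of Theorem 3.2(i)–(ii) and Theorem 3.4

Fix $\nu>0$ and take $\mathcal K$ as in (5.1). Cover $\mathcal K$ by finitely many open sets on each of which a fixed matrix schedule $e_k$, with $e_k(0)=I$, satisfies
$$F_\vartheta(e_kx)\le x^\top A(\vartheta)x+\nu|x|^2\quad\text{for all }x.$$
Such schedules are obtained by approximating the columns of $z^*_\vartheta$. On the complement of $\mathcal K$, use $(1-t)^+I$. Combine these schedules by a partition of unity. Since $F_\vartheta$ is convex, Proposition 5.3 gives
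$$L(v)\le\tfrac12\langle\mathrm{Tr}(cA(\vartheta))\rangle+C\nu+o(1).$$

In view of Proposition 5.5, all assertions follow once $\frac12\langle\mathrm{Tr}(cA(\vartheta))\rangle\to\mathcal L$. The integrand is bounded in $\|\cdot\|_{q_0}$. It therefore suffices to identify the limit law of $(c_t,Q_t,j_t)$ for fixed $t>0$ in the original time units. By Lemma 5.1, for almost every $t$ this law does not charge the set where a component of $j_t$ vanishes.

If $\beta<1/2$, then $G$ is locally square integrable, and $j_t\to J^M_t$ in $L^2$. This gives (i).

If $\beta=1/2$, fix $l\in(0,t)$. Since $m_\epsilon\to\infty$, neither the drift nor the integral over $[0,t-l]$ contributes to the limit. Hence
$$j_t=\sigma_{t-l}Z^\epsilon+O(l^\iota)+o(1)\ \text{ in }L^2,\qquad Z^\epsilon=\frac1{m_\epsilon}\int_{t-l}^tG(t-s+\epsilon)\,dW_s.$$
The Gaussian vector $Z^\epsilon$ is independent of $\mathcal F_{t-l}$, and its covariance is $\frac{\log(1+l/\epsilon)}{\log(1/\epsilon)}I\to I$. Letting $l\downarrow0$ shows that $(c_t,Q_t,j_t)$ converges in law to $(c_t,Q_t,\sigma_tZ)$, with an independent standard Gaussian vector $Z$. This gives (ii). ∎

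## 6. Homogenization for $\beta>1/2$

Now $\eta=1$, and both $G_1$ and $G*1_{[0,1]}$ are square integrable. By Lemma 4.1, the rate $\nabla_1M$ has bounded loss, so $\inf L\le C$.

For constant $\sigma$ and $Q$, the target $\sigma W$, and $T\ge2$, define

$$\Psi_T(c,Q)=\frac1T\inf_v\mathbb E\Big[\int_0^T\big(\tfrac12|X|_Q^2+\tfrac12|v|_\Lambda^2+v^\top h(J)\big)dt+\sqrt T\,|X_T|^2\Big].\tag{6.1}$$

This depends on $\sigma$ only through $c$: rotate $W$ and condition on the components that do not enter $\sigma W$. By Lemma 4.2, $\Psi_T\ge0$. The rate $\sigma\nabla_1W$ shows that $\Psi_T$ is bounded uniformly in $T$, locally in $(c,Q)$. Note that brackets of functions of $(c,Q)$ do not depend on $\epsilon$.

### 6.1. Positive Temporary Costs

**Proposition 6.1.** *Let $\Lambda$ be positive definite. Then $\Psi^\Lambda:=\lim_{T\to\infty}\Psi_T$ exists, and $\inf L\to\langle\Psi^\Lambda(c,Q)\rangle$. The limit is unchanged if the weight $Q$ in $L$ is replaced by progressively measurable weights $Q^\epsilon$ with $\frac12\underline qI\le Q^\epsilon\le\overline qI$ and $Q^\epsilon-Q\to0$ in measure.*

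*Proof.* Fix $T$ and a grid $t_k=t_0+kT$, where $t_0\in[0,T)$ may depend on $\epsilon$. For $t\in[t_k,t_{k+1})$, set
$$\tilde v_t=v_t-X_{t_k}1_{\{t<t_k+1\}},$$
$$\tilde X_t=\sigma_{t_k}(W_t-W_{t_k})-\int_{t_k}^t\tilde v_s\,ds,\qquad \tilde J_t=\int_{t_k}^tG(t-s)\,\tilde v_s\,ds.$$
If $t_0=0$, then $v$ is recovered recursively from $\tilde v$. By Assumption 2.1(ii),

$$X_t=\tilde X_t+(1-(t-t_k))^+X_{t_k}+R_t,\qquad \sup_t\mathbb E|R_t|^2\to0.\tag{6.2}$$

Let $Y_k\ge0$ be the expression in square brackets in (6.1), evaluated on the $k$th block for $(\tilde X,\tilde v,\tilde J)$ with weight $Q^\epsilon$. Put
$$\tilde L(\tilde v)=\epsilon\sum_{k\ge0}e^{-\varrho t_k}\,\mathbb EY_k,\qquad \Xi=\epsilon\sum_{k\ge0}e^{-\varrho t_k}\,\mathbb E|X_{t_k}|^2.$$
Below, $o(1)$ refers to $\epsilon\to0$ with $T$ fixed. We write $o_T(1)$ for quantities that are independent of $\epsilon$ and vanish as $T\to\infty$.

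*Step 1: The blocks interact weakly.* Suppose that $\|v\|_2+\|X\|_2\le C$ and $\Xi\le CT^{-1/2}+o(1)$. We claim that the contribution of $[t_0,\infty)$ to $L(v)$ equals $\tilde L(\tilde v)$ without its terminal penalties, up to $o_T(1)+o(1)$. All norms in this step are restricted to $t\ge t_0$.

Freezing the discount factor on each block causes an error $o(1)$. By (6.2), $\|v-\tilde v\|_2+\|X-\tilde X\|_2\le2\sqrt\Xi+o(1)$, which handles the quadratic terms. With $u=t-t_k$, integration by parts gives
$$\begin{aligned}J_t-\tilde J_t={}&\big(G*1_{[0,1]}-G_1\big)(u)\,X_{t_k}+\int_0^{t_k}G_1(t-s)\,dM_s\\&+\int_0^{t_k}\big((G-G_1)(t-s)\,v_s-G_1'(t-s)X_s\big)ds.\end{aligned}$$
On $\{u\ge l\}$, the $\|\cdot\|_2$-norm of this process is at most
$$C\Big(\sqrt\Xi+\epsilon^{\beta-1/2}+\|G_1\|_{L^2(l,\infty)}+\|G-G_1\|_{L^1(l,\infty)}+\|G_1'\|_{L^1(l,\infty)}\Big).$$
This is bounded for $l=0$, and it is $o_T(1)+o(1)$ for $l=\sqrt T$. The set $\{u<\sqrt T\}$ has measure at most $CT^{-1/2}+o(1)$. Since $\delta<1$, Hölder's inequality gives $\||J-\tilde J|^\delta\|_2=o_T(1)+o(1)$. The claim now follows from Lemma 4.1 and
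$$|v^\top h(J)-\tilde v^\top h(\tilde J)|\le|v-\tilde v|\,|h(J)|+C|\tilde v|\,|J-\tilde J|^\delta.$$

*Step 2: The block problem satisfies $\inf\tilde L\to\langle\Psi_T(c,Q)\rangle$.* Let $\Psi_{T,N}$ be the value of (6.1) under the constraint $\int_0^T|v|^2dt\le N$. It is continuous in $(\sigma,Q)$. Stopping a given strategy shows that $\Psi_{T,N}\downarrow\Psi_T$ as $N\to\infty$.

First impose this constraint on every block. Then $\|\tilde X\|_4$ is bounded, so $Q^\epsilon_t$ can be replaced by $Q_{t_k}$ with an error $o(1)$, uniformly over strategies. Conditionally on $\mathcal F_{t_k}$, the $k$th block is now the constrained problem (6.1). Its value is approached by choosing among finitely many strategies according to $(\sigma_{t_k},Q_{t_k})$. The constrained infimum of $\tilde L$ is thus a Riemann sum up to $o(1)$, and it converges to $\langle\Psi_{T,N}(c,Q)\rangle$. This proves the upper bound.

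For the lower bound, let $\tilde L(\tilde v)\le C$ and define
$$\varpi(N)=\epsilon\sum_ke^{-\varrho t_k}\,\mathbb P\Big[\int_{t_k}^{t_{k+1}}|\tilde v|^2dt>N\Big].$$
Since $\Lambda$ is positive definite, $\int_0^\infty\varpi(N)\,dN\le C$. Given $N_0\ge3$, some $N\in[N_0,N_0^2]$ therefore satisfies $N\varpi(N)\le C/\log N_0$.

On each block, stop trading when $\int|\tilde v|^2$ reaches $N$. On the blocks that change, the old cost is nonnegative, and the new cost is at most $C_T(N+\sup_t|W_t-W_{t_k}|^2)$, with the supremum taken over the block. Hence $\tilde L$ increases by at most
$$C_T\big(N\varpi(N)+\sqrt{\varpi(N)}\big)\le C_T(\log N_0)^{-1/2}.$$
The stopped strategy satisfies the constraint with $N_0^2$. Let $\epsilon\to0$ and then $N_0\to\infty$.

*Step 3: Conclusion.* Take $t_0=0$ and an almost optimal $\tilde v$. The terminal penalties and (6.2) give $\Xi\le CT^{-1/2}+o(1)$, and then $\|v\|_2+\|X\|_2\le C$. By Steps 1 and 2,
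$$\limsup_{\epsilon\to0}\,\inf L\le\langle\Psi_T(c,Q)\rangle+o_T(1).$$

Conversely, take an almost optimal $v$. Since $\int_0^T\Xi\,dt_0=\|X\|_2^2$, we can choose $t_0$ with $\Xi\le C/T$. By (6.2), the terminal penalties then add up to at most $CT^{-1/2}+o(1)$. The interval $[0,t_0]$ contributes a nonnegative amount to $L$ by Lemma 4.2. Hence
$$\liminf_{\epsilon\to0}\,\inf L\ge\langle\Psi_T(c,Q)\rangle-o_T(1).$$

The limits of $\inf L$ and of $\langle\Psi_T(c,Q)\rangle$ therefore exist and coincide. For constant coefficients, this shows that $\Psi_T$ converges pointwise. Bounded convergence completes the proof. ∎

### 6.2. Proof of Theorem 3.2(iii)

For arbitrary $\Lambda\ge0$, define the monotone limit

$$\Psi=\lim_{\nu\downarrow0}\Psi^{\Lambda+\nu I}.\tag{6.3}$$

Since $L$ increases with $\Lambda$, Proposition 6.1 gives $\limsup_{\epsilon\to0}\inf L\le\langle\Psi(c,Q)\rangle$.

For the converse, use the continuity of $Q$ to choose $\theta_\epsilon\downarrow0$ so slowly that the condition
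$$Q_s\ge(1-\theta_\epsilon)Q_t\quad\text{for all }s\in[(t-1)^+,t]$$
fails only on a set of measure $o(1)$. Put $Q^\epsilon_t=(1-\theta_\epsilon)Q_t$ where it holds and $Q^\epsilon_t=\underline qI$ elsewhere. Then $Q^\epsilon_t\le Q_s$ for all these $s$.

Let $L(v)\le C$, fix $\nu\in(0,1)$, and take $r\in[r_0,\nu]$ from Lemma 4.4(ii). Jensen's inequality gives
$$\langle|X^r|_{Q^\epsilon}^2\rangle\le\langle|X|_Q^2\rangle,\qquad \langle|v^r|_\Lambda^2\rangle\le\langle|v|_\Lambda^2\rangle,\qquad \langle\Phi(J^r)\rangle\le\langle\Phi(J)\rangle.$$
The deviation of $H^r$ is $X^r+M-M^r$, and $\|M-M^r\|_2\le C\sqrt\nu$. Moreover, $\|v^r\|_2\le C/r_0$.

By Lemmas 4.2 and 4.4(ii), the loss of $v^r$ with weight $Q^\epsilon$ and temporary cost $\Lambda+\nu r_0^2I$ is therefore at most $L(v)+C\sqrt\nu$. Proposition 6.1 yields
$$\liminf_{\epsilon\to0}\,\inf L\ge\langle\Psi(c,Q)\rangle-C\sqrt\nu,$$
and the expansion follows.

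It remains to prove positivity. Suppose $\Psi(c,Q)=0$ for some $c\ne0$. For the target $\sigma W$, there are then strategies with $\|X\|_2\to0$ and $\mathcal E(J)\to0$. Let $J^\circ=(G*1_{[0,1]})*\sigma\,dW$. We have $J^\circ-J^1=(\nabla_1G)*X\to0$ in $\|\cdot\|_2$. Lemma 4.4(i) and (4.2) imply $\langle B(J^\circ_{\cdot-1},J^\circ)\rangle\to0$.

However, as $t\to\infty$, the pair $(J^\circ_{t-1},J^\circ_t)$ converges in law to a Gaussian pair whose entries are not almost surely equal. This bracket therefore has a positive limit, a contradiction. ∎

## Appendix A. Proofs of Auxiliary Results

### A.1. Proof of Lemma 3.1

We use the notation of Section 5.3. Let $\mathcal T_0$ be the set of schedules with $e(0)=0$. The closure of $\{\mathsf Te:e(0)=x\}$ is the translate of the closed subspace $\overline{\mathsf T\mathcal T_0}$ by $\mathsf T((1-t)^+x)$. Orthogonal projection gives a unique minimizer $z^*_\vartheta x$. It is linear in $x$, continuous in $\vartheta$, and the limit of every minimizing sequence. The schedule $(1-t)^+x$ gives the bound on $A$.

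Let $n=1$. Denote the right-hand side of (3.2) by $A_0$, and set $\psi(\omega)=\Lambda\omega^2+2\sin(\pi\beta/2)\lambda|\omega|^{1+\beta}$. The function
$$\Theta(s)=\exp\Big(\frac1\pi\int_0^\infty\frac s{s^2+\omega^2}\log\Big(1+\frac{\psi(\omega)}Q\Big)d\omega\Big),\qquad \mathrm{Re}\,s>0,$$
is outer, with $|\Theta(i\omega)|^2=1+\psi(\omega)/Q$. The quotient $\Theta/(1+s)$ is bounded, and $(\Theta(r)-1)/r\to A_0/Q$ as $r\downarrow0$.

Let $e(0)=1$ and let $Y$ be the Laplace transform of $-\dot e$. Then $Y$ lies in the Hardy space $H^2$ of the right half-plane, and $Y(0)=1$. By Plancherel's theorem,
$$\frac{F_\vartheta(e)}Q=\int_{\mathbb R}\frac{|1-Y|^2+(\psi/Q)|Y|^2}{2\pi\omega^2}\,d\omega=\int_{\mathbb R}\frac{|\Theta Y-1|^2+2\,\mathrm{Re}((\Theta-1)Y)}{2\pi\omega^2}\,d\omega.$$
Replace $\omega^2$ in the denominator by $\omega^2+r^2$. Cauchy's formula for $(\Theta-1)Y/(s+r)\in H^2$ evaluates the second term as $(\Theta(r)-1)Y(r)/r$. Letting $r\downarrow0$, we find that $(\Theta Y-1)/s\in H^2$ and
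$$F_\vartheta(e)=A_0+Q\,\|(\Theta Y-1)/s\|_{H^2}^2.$$

Adding a schedule $e_0\in\mathcal T_0$ with Laplace transform $E_0$ subtracts $\Theta E_0$ inside the norm. The functions $(1+s)E_0$ are dense in $H^2$. By Beurling's theorem, multiplication by a bounded outer function has dense range in $H^2$ (Duren, 1970). The last norm can therefore be made arbitrarily small. This proves (3.2), and shows that $e^*_\vartheta$ has Laplace transform $(1-1/\Theta(s))/s$.

For $\Lambda=0$, the identity $\int_0^\infty\log(1+\omega^{1+\beta})\,\omega^{-2}d\omega=\pi/\sin(\pi/(1+\beta))$ gives (3.3) when $n=1$. For general $n$, diagonalize $Q$ and $\lambda$ simultaneously by a congruence. Since $A$ increases with $\Lambda$, it is always positive definite. ∎

### A.2. Proof of Lemma 5.4

Let $\mathcal Z$ be the orthogonal complement of $\mathsf T\mathcal T_0$ in $\mathbb H$. It contains all smooth multipliers, and it contains $\xi^*_\vartheta x$ by optimality. Since $\mathcal T_0$ is invariant under delays, $\mathcal Z$ is invariant under left shifts in time. Averaging over small shifts shows that the elements of $\mathcal Z$ of Sobolev class $W^{1,2}$ in time are dense in $\mathcal Z$.

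Let $(y,f,\zeta)$ be such an element, and let $e\in\mathcal T_0$. The Fourier transform in time of $(\Lambda^{1/2}\dot e,\nabla g)$ has norm at most $C(1+|\omega|)$ times that of $e$. Extend $(f,\zeta)$ evenly to negative times. Then $((y,f,\zeta),\mathsf Te)=0$ and Plancherel's theorem give
$$\Big|\int y^\top e\,dt\Big|\le C\|(f,\zeta)\|_{W^{1,2}}\|e\|_{L^2}.$$
Hence $\|y\|_{L^2}\le C\|(f,\zeta)\|_{W^{1,2}}$.

Now approximate $(f,\zeta)$ in $W^{1,2}$ by smooth, compactly supported pairs. Applying the last bound to the difference between $(y,f,\zeta)$ and the corresponding smooth multipliers proves the lemma. ∎

### A.3. Proof of Lemma 5.1

We work in the original time units and use a Gaussian supersolution of the kind employed by Hu et al. (2016). Fix $t>0$, $0<l\le t\wedge1$ and $k,r\in(0,1)$. Set
$$t_0=t-l,\qquad Y_s=\frac1{m_\epsilon}\int_0^sG(t-w+\epsilon)\,dM^i_w,\qquad \mathcal V(l)=\frac1{m_\epsilon^2}\int_0^lG(s+\epsilon)^2ds.$$
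Then $Y_t=j^i_t$ and $\mathcal V(l)\ge l/C$. For $\beta=1/2$, the latter follows from $\log(1+l/\epsilon)\ge l\log(1/\epsilon)$.

Let $\tau$ be the first time after $t_0$ at which $c^{ii}/c^{ii}_{t_0}$ leaves $(k,1/k)$ or $\int_{t_0}^\cdot|b|^2ds$ reaches one. By Assumption 2.1 and Kolmogorov's continuity estimate, $\mathbb P[\tau\le t]\le C_Nl^N$ for every $N$. After $\tau$, freeze $\sigma$ and set $b=0$. This changes $Y_t$ only on $\{\tau\le t\}$.

By Girsanov's theorem, the modified $Y$ is a local martingale on $[t_0,t]$ under an equivalent measure $\tilde{\mathbb P}$. The Girsanov kernel has bounded square integral, so Hölder's inequality gives $\mathbb P[E]\le C\,\tilde{\mathbb P}[E]^k$ for all events $E$.

Put $w_s=r^2+k^{-1}c^{ii}_{t_0}\mathcal V(t-s)$. The quadratic variation of $Y$ satisfies $d[Y]_s=-\varkappa_s\,dw_s$ with $\varkappa_s\in[k^2,1]$. The function $f(w,y)=w^{-k^2/2}e^{-y^2/(2w)}$ obeys
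$$-f_w+\frac\varkappa2f_{yy}=f\cdot\Big(\frac{k^2-\varkappa}{2w}-\frac{(1-\varkappa)y^2}{2w^2}\Big)\le0.$$
Thus $f(w_s,Y_s)$ is a bounded $\tilde{\mathbb P}$-supermartingale, and $\tilde{\mathbb P}[|Y_t|\le r]\le C(r^2/l)^{k^2/2}$. Altogether,
$$\mathbb P[|j^i_t|\le r]\le C(r^2/l)^{k^3/2}+C_Nl^N.$$

Choose $l=r^{1/N}(t\wedge1)$. The right-hand side is then at most $C(t\wedge1)^{-1/2}r^{k^3(1-1/(2N))}$. For $k$ close to one and $N$ large, the exponent exceeds $\theta$. Therefore $\mathbb E|j^i_t|^{-\theta}\le C(t\wedge1)^{-1/2}$, which is integrable against $e^{-\rho t}dt$. ∎
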